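\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathscr X}
\newcommand{\W}{\mathscr W}
\newcommand{\Ss}{\mathscr S}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Ac}{A_{\mathrm{com}}}
\newcommand{\tB}{\widetilde B}
\newcommand{\tx}{\widetilde x}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Exact Solvability of Geometric Distributed Output-Feedback Control with Intersecting Loss Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the geometric distributed controller of Zhao, Yang, Chen, and Parisini exists. Their stability theorem assumes that a matrix coupling the plant to the agents' common estimation error is Hurwitz, and their search for suitable gains may be inconclusive. For connected undirected networks and gains of unrestricted size, the assumption is shown to be satisfiable if and only if the plant is jointly detectable and stabilizable through the prescribed actuation subspaces. The intersection of the local loss subspaces is never an obstruction. Moreover, one output injection and one Lyapunov matrix certify every bounded family of private gain offsets once a scalar nominal gain is large enough. With sufficient feedback and consensus gains, the design also admits nonlinear private policies of linear growth. When all loss subspaces equal the state space, the consensus gain can be fixed independently of these policies. Finally, second-order plants are given for which every solution has both an unstable state-feedback matrix and an unstable aggregate observer matrix.
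\end{abstract}

\section{Introduction}
In a multichannel system, several agents regulate one plant, each through its own sensors and actuators. Without communication, unstable fixed modes prevent linear time-invariant stabilization~\cite{wang1973}. Exchanging state estimates removes this obstruction, but each observer must then account for control inputs that it does not see.

Existing schemes differ in how they treat these inputs. In~\cite{wang2019,liu2019}, each observer predicts them from the feedback gains of all agents. In~\cite{kim}, each of the $N$ agents feeds $N$ times its own input to its observer, so that the network average is a classical observer-based controller. The design in~\cite{cao} decouples the remote inputs and obtains a separation principle under collective strong detectability. The geometric observers in~\cite{duio} assign to each agent a loss subspace, modulo which the state can be estimated locally, and require these subspaces to intersect trivially.

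Zhao, Yang, Chen, and Parisini~\cite{source} recently allowed a nontrivial intersection $\Ss$, together with feedback gains chosen privately from a family. Consensus cannot act on an error in $\Ss$ that all agents share. They therefore assume that a matrix $\Ac$, which couples this error to the plant, is Hurwitz, and they search for gains by alternating linear matrix inequalities. This leaves a basic question open: \emph{for which plants, intersections, and gain families does a solution exist?}

The difficulty is that, along $\Ss$, the averaged observer receives only the fraction $1/N$ of the plant input. Its order and internal model are fixed, so the usual separation argument fails. One might expect a limit on $N$, on $\dim\Ss$, or on the size of the family, particularly for unstable nonminimum-phase plants.

This paper shows that there is no such limit. First, stabilizability and detectability are proved necessary and sufficient for the synthesis inequality of~\cite{source} to be feasible, for every prescribed polytope of offsets. The proof is constructive and replaces the alternating search by pole placement and an eigenvalue problem. It gives no bound on the size of the gains. Second, the design is extended to nonlinear and time-varying private policies that are added to a sufficiently strong nominal feedback. If $\Ss$ is the whole state space, one consensus gain suffices and each agent can select its feedback strength from its own policy. Third, for certain second-order plants, every solution is shown to combine a destabilizing state feedback with an unstable aggregate observer. Hence no procedure that keeps either component stable can establish the first result.

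Two classical ideas are used. One is to recast a given compensator in observer-based form through an invariant subspace of the closed loop~\cite{schumacher,bender,alazard}; see also~\cite{rahman}. This requires a real invariant subspace in general position, which need not exist. The other is to obtain passivity from an output built on a state estimate~\cite{johansson,collado}, where the observer knows the true input. Here the recasting is applied to zero dynamics, and with respect to a different plant from the one being controlled. The main work is to prove that the required real subspace can be produced for any $\Ss$, apart from a degenerate case that is solved directly.

Section~\ref{sec:pre} recalls the scheme and states the problem. Section~\ref{sec:design} constructs a minimum-phase output for the common dynamics. Section~\ref{sec:syn} derives the solvability and stability results. Sections~\ref{sec:ex} and~\ref{sec:con} give an example and conclusions.

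\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Geometric Elements}
The open left half-plane is $\mathbb C_g$, its complement is $\mathbb C_b$, the spectrum of $M$ is $\kappa(M)$, and $\He(M)=M+M^\top$. Norms are Euclidean or spectral. A subspace $\W\subseteq\X=\R^n$ is $(C,A)$-invariant if $A(\W\cap\ker C)\subseteq\W$~\cite{wonham}. Real subspaces are complexified when needed, and empty matrices are allowed.

For $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $K\in\R^{m\times n}$, the zero polynomial of $(A,B,K)$ is
\[
\mathsf z(A,B,K)(\lambda)=\det\begin{bmatrix}\lambda I-A&-B\\K&0\end{bmatrix}.
\]
Its degree is at most $n-m$, and the coefficient of $\lambda^{n-m}$ is $\det KB$. If $KB=I$, the next coefficient is $\operatorname{tr}(KAB)-\operatorname{tr}A$. The polynomial is invariant under state transformations and output injection. The triple is \emph{strictly minimum phase} (SMP) if $\det KB\ne0$ and all roots lie in $\mathbb C_g$. This property persists under small perturbations. The following facts are standard~\cite{kouvaritakis,fradkov}.

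\begin{lemma}\label{lem:std}
Let $B$ have full column rank, and let $p_0$ be the characteristic polynomial of the uncontrollable part of $(A,B)$.

(a) Every real monic multiple of $p_0$ of degree $n-m$ equals $\mathsf z(A,B,K)$ for some $K$ with $KB=I$.

(b) If $(A,B,K)$ is SMP and $KB=I$, there are $P\succ0$ and $k_0,\varepsilon>0$ with $PB=K^\top$ and $\He(PA)\preceq2k_0K^\top K-2\varepsilon I$.
\end{lemma}
\begin{proof}
Choose coordinates with $B=\col(0,I)$ and write $K=[K_a\ I]$. Then $\mathsf z=\det(\lambda I-A_{11}+A_{12}K_a)$. The pair $(A_{11},A_{12})$ has uncontrollable polynomial $p_0$, so pole placement gives (a). For (b), arrange also that $K_a=0$. Then $A_{11}$ is Hurwitz. Take $P=\diag(P_1,I)$ with $P_1\succ0$ and $\He(P_1A_{11})\prec0$, and take $k_0$ large.
\end{proof}

\subsection{Problem Formulation}
The setting is that of~\cite{source}. The plant is
\begin{equation}\label{eq:plant}
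\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,\qquad N\ge2.
\end{equation}
Agent $i$ applies $u_i=R_iv_i$, where $Z_i=B_iR_i$ is a basis matrix of its prescribed actuation subspace. Set $Z=[Z_1\ \cdots\ Z_N]$ and $C=\col(C_1,\ldots,C_N)$.

\begin{assumption}\label{ass:graph}
The communication graph, with Laplacian $\mathcal L=[l_{ij}]$, is undirected and connected.
\end{assumption}

The loss subspace $\W_i$ contains $\mathscr D_i=\sum_{j\ne i}\im Z_j$ and is invariant under some $A+L_i^0C_i$ whose induced map on $\X/\W_i$ is Hurwitz. In~\cite{source}, $\W_i$ is the smallest such subspace. The results below hold for that choice and for any other, including $\W_i=\X$.

Let $W_i$, $M_i$, and $U$ be orthonormal bases of $\W_i$, $\W_i^\perp$, and $\Ss=\bigcap_i\W_i$, and put $d=\dim\Ss$. The observers are
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}_i={}&A\hat x_i+L_i(C_i\hat x_i-y_i)+B_iu_i-\rho W_iW_i^\top\sum_jl_{ij}\hat x_j,\\
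L_i={}&(I-UU^\top)L_i^0+NUF_i,
\end{aligned}
\end{equation}
where $F=[F_1\ \cdots\ F_N]$ and $\rho>0$ are free. Define
\begin{gather*}
\alpha=1/N,\quad\beta=1-\alpha,\quad A_U=U^\top AU,\\
C_U=CU,\quad A_F=A_U+FC_U.
\end{gather*}
Choose $B\in\R^{n\times m}$ of full column rank with $BB^\top=ZZ^\top$. Then $Z_i=BY_i$ with $\sum_iY_iY_i^\top=I_m$. Put $B_U=U^\top B$ and $v=\sum_iY_iv_i$, so that the total input is $Bv$.

The errors $e_i=x-\hat x_i$ satisfy
\[
\dot e_i=(A+L_iC_i)e_i+\sum_{j\ne i}Z_jv_j-\rho W_iW_i^\top\sum_jl_{ij}e_j.
\]
Following~\cite{source}, write $e_i=Uq+T_i\xi+M_i\zeta_i$, where $T=\col(T_i)$ is an orthonormal basis of the orthogonal complement of $\mathbf1_N\otimes\Ss$ in $\W_1\times\cdots\times\W_N$. With $\tx=\col(x,q)$, projection of the error equations gives
\begin{equation}\label{eq:net}
\begin{aligned}
\dot{\tx}&=\mathsf A\tx+\mathsf Bv+\lin(\xi,\zeta),\\
\dot\xi&=-\rho\Lambda\xi+\lin(\tx,\xi,\zeta,\rho\zeta,v_1,\ldots,v_N),\\
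\dot\zeta&=A_\zeta\zeta,
\end{aligned}
\end{equation}
where
\[
\mathsf A=\diag(A,A_F),\qquad\mathsf B=\col(B,\beta B_U).
\]
Here $\lin$ denotes a linear function whose coefficients depend neither on $\rho$ nor on the feedback. The matrix $A_\zeta$ is Hurwitz, and $\Lambda=T^\top(\mathcal L\otimes I)T\succ0$ by Assumption~\ref{ass:graph}.

For $v_i=H_i\hat x_i$ and $H=\col(H_i)$, the $\tx$-block of~\eqref{eq:net} is
\[
\Ac(H,F)=\begin{bmatrix}A+ZH&-ZHU\\\beta U^\top ZH&A_F-\beta U^\top ZHU\end{bmatrix}.
\]
Assumption~2 of~\cite{source} requires this matrix to be Hurwitz. For prescribed offsets $\Delta^{(1)},\ldots,\Delta^{(r)}$, the synthesis problem~\cite[Eq.~(16)]{source} asks for $H_0$, $F$, and $P\succ0$ with
\begin{equation}\label{eq:bmi}
\He\bigl(P\Ac(H_0+\Delta^{(j)},F)\bigr)\prec0,\quad j=1,\ldots,r.
\end{equation}
The objective is to characterize when these requirements can be met. The auxiliary norm bounds used in the numerical search of~\cite{source} are not imposed.

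\begin{lemma}\label{lem:geo}
The subspace $\Ss$ is $(C,A)$-invariant, that is,
\begin{equation}\label{eq:inv}
AUs=UA_Us\quad\text{for all }s\in\ker C_U.
\end{equation}
The image $\mathscr O$ under $U$ of the unobservable subspace of $(C_U,A_U)$ is $A$-invariant and lies in $\ker C$. If $(C,A)$ is detectable, so is $(C_U,A_U)$.
\end{lemma}
\begin{proof}
For each $i$, $A(\Ss\cap\ker C)\subseteq A(\W_i\cap\ker C_i)\subseteq\W_i$, which gives~\eqref{eq:inv}. Thus $U$ intertwines $A_U$ and $A$ on the unobservable subspace, and the other claims follow.
\end{proof}

\section{Minimum-Phase Design of the Common Dynamics}\label{sec:design}
When the agents agree, their common estimate is $\bar x=x-Uq$. This section seeks $F$ and $K\in\R^{m\times n}$ for which the output $\sigma=K\bar x$ makes
\[
\Sigma(F,K)=\bigl(\mathsf A,\ \mathsf B,\ K[I\ \ {-U}]\bigr)
\]
SMP. The high-frequency gain of this system is $K\tB$, where
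\[
\tB=(I-\beta UU^\top)B.
\]
Since $\beta<1$, $\tB$ has full column rank. We call $(A,B)$ the \emph{plant} and $(A,\tB)$ the \emph{model}. The plan is to design a filter for the plant and then recognize it as an observer for the model.

\subsection{Conversion of Filters into Observers}
Let $\Pi$ have orthonormal rows and kernel $\Ss$. A \emph{filter} is a tuple $\theta=(D,E,G,K_1,K_2)$ with $G(\Ss\cap\ker C)=0$, representing
\begin{equation}\label{eq:filter}
\dot w=Dw+Gx+Ev,\qquad\sigma=K_1w+K_2\Pi x,
\end{equation}
where $w\in\R^d$ and $\sigma\in\R^m$. Filters form a vector space. Appending~\eqref{eq:filter} to the plant or to the model gives a system from $v$ to $\sigma$, denoted by $\Sigma_\theta$ or $\widetilde\Sigma_\theta$, respectively.

For $B_*\in\{B,\tB\}$, let $\theta(F,K,B_*)$ be the filter with
\begin{gather*}
D=A_F,\quad G=U^\top A-A_FU^\top,\quad E=U^\top B_*,\\
K_1=KU,\quad K_2=K\Pi^\top.
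\end{gather*}
When it is appended to $(A,B_*)$, the variable $q=U^\top x-w$ satisfies $\dot q=A_Fq$, and $\sigma=K(x-Uq)$. The zero polynomial is then
\begin{equation}\label{eq:sep}
\det(\lambda I-A_F)\,\mathsf z(A,B_*,K)(\lambda).
\end{equation}

For a general filter, the system matrix of $\widetilde\Sigma_\theta$ is
\begin{equation}\label{eq:pencil}
\begin{bmatrix}
\lambda I-A&0&-\tB\\
-G&\lambda I-D&-E\\
K_2\Pi&K_1&0
\end{bmatrix}.
\end{equation}
Stack $k$ row vectors $(\mu_i,\omega_i,\eta_i)$, partitioned as its block rows, into $(X,\Omega,J)$. Put $\Gamma=\diag(\lambda_1,\ldots,\lambda_k)$. The rows annihilate~\eqref{eq:pencil} at the respective points $\lambda_i$ exactly when
\begin{subequations}\label{eq:null}
\begin{align}
\Omega G&=\Gamma X-XA+JK_2\Pi,\label{eq:nulla}\\
\Omega D&=\Gamma\Omega+JK_1,\\
\Omega E&=-X\tB.
\end{align}
\end{subequations}

\begin{lemma}\label{lem:convert}
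Let $\theta$ be real. Suppose that real matrices $X,\Omega,J,\Gamma$, with $\Gamma$ not necessarily diagonal, satisfy~\eqref{eq:null}, that $XU=I_d$, and that $\Omega$ is nonsingular. Then $\Gamma=A_F$ for some $F$. With
\begin{equation}\label{eq:K}
K=K_2\Pi-K_1\Omega^{-1}X,
\end{equation}
the systems $\Sigma(F,K)$ and $\Sigma_\theta$ have the same zero polynomial.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:nulla} to $Us$ with $s\in\ker C_U$. By~\eqref{eq:inv}, $(\Gamma-A_U)s=0$, so $\Gamma=A_U+FC_U$ for some $F$. In $\Sigma_\theta$, replace $w$ by $q=Xx+\Omega w$. Equations~\eqref{eq:null} give
\[
\dot q=\Gamma q+X(B-\tB)v+J\sigma=A_Fq+\beta B_Uv+J\sigma.
\]
Moreover, $\Omega w=-X(x-Uq)$ and $\Pi x=\Pi(x-Uq)$, so $\sigma=K(x-Uq)$. The two systems therefore differ by a state transformation and an output injection.
\end{proof}

\subsection{General Position of the Zero Directions}
Lemma~\ref{lem:convert} needs $d$ null vectors for which $\Omega$ and $XU$ are both nonsingular. Their zeros must also be closed under conjugation, so we prove nonsingularity for every selection. In this subsection, suppose that
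\begin{equation}\label{eq:nondeg}
\begin{gathered}
m\ge1,\qquad(C_U,A_U)\text{ is observable},\\
\Ss+A\Ss\not\subseteq\im\tB.
\end{gathered}
\end{equation}

Let $\widetilde p_0$ be the uncontrollable polynomial of $(A,\tB)$. It divides every maximal minor of $[\lambda I-A\ \ {-\tB}]$, and hence the determinant of~\eqref{eq:pencil}. Denote the quotient by $p_\theta$. Call $\theta$ \emph{regular} if $p_\theta$ has the full degree
\[
\nu=n+d-m-\deg\widetilde p_0\ge d
\]
and its roots are simple and outside $\kappa(A)\cup\kappa(A_U)$. Regularity is a Zariski open condition. By~\eqref{eq:sep}, Lemma~\ref{lem:std}(a), and pole placement, it holds for some $\theta(F,K,\tB)$. For a regular filter, each root of $p_\theta$ has a left null vector that is unique up to scale.

\begin{lemma}\label{lem:generic}
Under~\eqref{eq:nondeg}, almost every real filter is regular and has nonsingular $\Omega$ and $XU$ for every selection of $d$ distinct roots of $p_\theta$.
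\end{lemma}
\begin{proof}
Cover the real regular filters by countably many complex balls of regular filters, with real centers, on which the roots and nonzero null vectors can be chosen holomorphically. Fix a ball and $d$ root branches. It suffices to find one complex filter in the ball with $\det\Omega\,\det XU\ne0$. Indeed, a nonzero holomorphic function vanishes only on a null set of real points.

\emph{Step 1: Available perturbations.} Suppose that $\omega_1,\ldots,\omega_k$ are independent at some point of the ball, and stack these $k$ null vectors. By~\eqref{eq:inv}, the right side of~\eqref{eq:nulla} annihilates $\Ss\cap\ker C$ exactly when
\begin{equation}\label{eq:rows}
\mu_iU=g_iC_U(\lambda_iI-A_U)^{-1},\quad i=1,\ldots,k,
\end{equation}
for some rows $g_i$. Keep $\Omega$, $J$, and $X\Pi^\top$ fixed. Perturb $g_i,\lambda_i,K_1,K_2$ slightly and otherwise arbitrarily, and define $XU$ by~\eqref{eq:rows}. Since $\Omega$ has a right inverse, small changes of $G,D,E$ restore~\eqref{eq:null} and preserve $G(\Ss\cap\ker C)=0$. This gives a filter in the ball. Since the roots are simple, its first $k$ null vectors are the prescribed ones, up to scale.

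By observability, the rows $gC_U(\lambda I-A_U)^{-1}$ span $\mathbb C^{1\times d}$ as $(g,\lambda)$ ranges over any nonempty open set. Each row of $XU$ can therefore be moved out of any given proper subspace.

\emph{Step 2: Choice of a filter.} Suppose that $\det\Omega$ vanishes throughout the ball. Let $k<d$ be maximal such that $\omega_1,\ldots,\omega_k$ are independent somewhere, with $k=0$ allowed. Wherever they are independent, $\omega_{k+1}$ lies in their span. Until the end of Step~3, $(X,\Omega,J,\Gamma)$ refers to these $k$ rows.

Put $\mathscr N=\{x\in\im\tB:Ax\in\im\tB\}$. By~\eqref{eq:nondeg}, some nonzero row $\ell$ annihilates $\{s:Us\in\mathscr N\}$. Using Step~1, make $\ell$ and the $k$ rows of $XU$ independent. Then
\[
\mathscr R=\ker\col(X,\Pi)=U\ker(XU)
\]
has dimension $d-k$ and is not contained in $\mathscr N$.

For $\lambda\notin\kappa(A)$, let $\Psi(\lambda)=\col(X,\Pi)(\lambda I-A)^{-1}\tB$. Its left kernel has dimension
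\[
n-m-(d-k)+\dim\bigl(\mathscr R\cap(\lambda I-A)^{-1}\im\tB\bigr).
\]
This is at most $n-m$, with equality only if $(\lambda I-A)\mathscr R\subseteq\im\tB$. Equality at two values of $\lambda$ would give $\mathscr R\subseteq\mathscr N$. Hence the constructible cone
\[
\mathfrak V=\bigcup_{\lambda\notin\kappa(A)}\bigl\{[-b\Omega\ \ c]:[b\ \ c]\Psi(\lambda)=0\bigr\}\subseteq\mathbb C^{1\times n}
\]
has dimension at most $n-m$.

Consider the pairs consisting of a point $[\eta']\in\mathbb P^{m-1}$ and an $m\times n$ matrix $[K_1\ K_2]$ with $\eta'[K_1\ K_2]\in\mathfrak V$. They form a set of dimension at most
\[
(m-1)+(m-1)n+(n-m)=mn-1.
\]
By Step~1, we may therefore perturb $[K_1\ K_2]$, leaving $X$ and $\Omega$ unchanged, so that
\begin{equation}\label{eq:miss}
\eta'[K_1\ K_2]\in\mathfrak V\quad\Longrightarrow\quad\eta'=0.
\end{equation}

\emph{Step 3: Contradiction.} At the resulting filter, let $(\mu,\omega,\eta)$ be the null vector at $\lambda=\lambda_{k+1}$. Write $\omega=a\Omega$, and set
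\[
\mu'=\mu-aX,\quad\eta'=\eta-aJ,\quad b=a(\lambda I-\Gamma).
\]
Subtracting $a$ times~\eqref{eq:null} from the equations for $(\mu,\omega,\eta)$ gives
\begin{gather*}
\mu'(\lambda I-A)+bX+\eta'K_2\Pi=0,\\
b\Omega+\eta'K_1=0,\qquad\mu'\tB=0.
\end{gather*}
The first and third equations yield $[b\ \ \eta'K_2]\Psi(\lambda)=0$. The second then yields $\eta'[K_1\ K_2]\in\mathfrak V$, so $\eta'=0$ by~\eqref{eq:miss}. Since $\Omega$ has full row rank, $b=0$. Since $\lambda\notin\kappa(\Gamma)\cup\kappa(A)$, also $a=0$ and $\mu'=0$. The null vector is thus zero, a contradiction.

\emph{Step 4: Conclusion.} The full $d\times d$ matrix $\Omega$ is therefore nonsingular somewhere in the ball. Step~1 with $k=d$ makes $XU$ nonsingular as well.
\end{proof}

\subsection{Existence of a Minimum-Phase Output}
\begin{theorem}\label{thm:smp}
Let $(A,B)$ be stabilizable with $B$ of full column rank. Let $\Ss=\im U$ be any $(C,A)$-invariant subspace with $(C_U,A_U)$ detectable. Then, for every $N\ge2$, there are real $F$ and $K$ such that $\Sigma(F,K)$ is SMP and $K\tB=I$.
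\end{theorem}
\begin{proof}
Replacing $K$ by $(K\tB)^{-1}K$ gives the normalization, so only the SMP property is needed. If $m=0$, then $A$ is Hurwitz and any Hurwitz $A_F$ suffices. Let $m\ge1$.

\emph{Case 1: $\Ss+A\Ss\subseteq\im\tB$.} Here $\im B=\im\tB$, because $B-\tB$ has its image in $\Ss$. By Lemma~\ref{lem:std}(a), choose $K$ with $(A,B,K)$ SMP. Then $K\tB$ is nonsingular. Choose $F$ with $A_U+NFC_U$ Hurwitz.

Let $(x,q,v)$ be a right null vector of the system matrix of $\Sigma(F,K)$ at $\lambda\in\mathbb C_b$. Then $K\bar x=0$ and
\[
(\lambda I-A)\bar x=Bv-(\lambda I-A)Uq\in\im B,
\]
so $\bar x=0$ and $x=Uq$. The two state equations now give
\[
\lambda q=A_Uq+B_Uv=A_Fq+\beta B_Uv.
\]
Hence $B_Uv=NFC_Uq$ and $\lambda q=(A_U+NFC_U)q$. Thus $q$, $x$, and $v$ vanish.

\emph{Case 2: Condition~\eqref{eq:nondeg} holds.} We first find a filter for which $\Sigma_\theta$ is SMP and $p_\theta$ changes sign on $\R$.

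By Heymann's lemma~\cite{heymann}, there are an injection $F'$ and a row $g$ with $(gC_U,A_{F'})$ observable. For this single-output pair, the characteristic polynomial depends affinely and bijectively on the injection vector. Hence there is a family $F(t)=F(0)+tfg$ with
\[
\det(\lambda I-A_{F(t)})=(\lambda+t)(\lambda+1)^{d-1}.
\]
Comparing traces gives $gC_Uf=-1$.

Choose $K^0$ with $K^0B=I$ and $(A,B,K^0)$ SMP, and put
\[
c_0=1+\beta gC_UB_UK^0Uf.
\]
We may assume $c_0\ne0$. Indeed, if $Uf\in\im B$, then $B_UK^0Uf=f$ and $c_0=\alpha$. If $gC_UB_U=0$, then $c_0=1$. Otherwise, $c_0$ can be changed by an arbitrarily small perturbation of $K^0$ that preserves $K^0B=I$.

Let $\theta_t=\theta(F(t),K^0,B)$. By~\eqref{eq:sep}, $\Sigma_{\theta_t}$ is SMP for all $t>0$. The system $\widetilde\Sigma_{\theta_t}$ has input matrix $\col(\tB,B_U)$ and high-frequency gain $K^0B=I$. Its state matrix depends on $t$ only through the rank-one term
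\[
t\col(0,f)\,gC_U[-U^\top\ \ I].
\]
Therefore $p_{\theta_t}$ is monic of degree $\nu$ and affine in $t$. By the trace formula of Section~\ref{sec:pre} and $U^\top\tB=\alpha B_U$, its coefficient of $\lambda^{\nu-1}$ has slope $c_0$. Consequently,
\[
\lim_{t\to\infty}t^{-\nu}p_{\theta_t}(ts)=s^{\nu-1}(s+c_0).
\]
The limit changes sign at $s=-c_0$, so $p_{\theta_t}$ changes sign for large $t$.

Fix such a $t$. Both properties persist near $\theta_t$, so they hold for some real filter $\theta$ satisfying the conclusion of Lemma~\ref{lem:generic}. The polynomial $p_\theta$ has $\nu\ge d$ simple roots, at least one of them real. Whatever the parity of $d$, it therefore has $d$ roots closed under conjugation.

Choose their null vectors in a conjugation-symmetric way. Multiply $(X,\Omega,J)$ on the left by $(XU)^{-1}$, and replace $\Gamma$ by $(XU)^{-1}\Gamma XU$. Conjugation only permutes the original rows, so the new matrices are real. They satisfy the hypotheses of Lemma~\ref{lem:convert}, which gives an SMP system $\Sigma(F,K)$.

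\emph{Case 3: $(C_U,A_U)$ is not observable.} Use orthonormal coordinates adapted to $\mathscr O\subseteq\Ss\subseteq\X$ and a suitable input basis. Then
\begin{gather*}
A=\begin{bmatrix}A_o&\star\\0&A'\end{bmatrix},\quad
B=\begin{bmatrix}B_o&\star\\0&B'\end{bmatrix},\\
C=[0\ \ C'],\quad U=\diag(I,U'),
\end{gather*}
where $A_o$ is Hurwitz and $B_o,B'$ have full column rank. The primed data satisfy the hypotheses of the theorem with an observable pair. The preceding cases supply a solution $(F',K')$ for them.

Choose $K_o$ with $(A_o,B_o,K_o)$ SMP, and set $F=\col(0,F')$ and $K=\diag(K_o,K')$. The matrix $K\tB$ is block triangular with nonsingular diagonal blocks. In a right null vector at $\lambda\in\mathbb C_b$, the primed components vanish. The remaining equations are
\begin{gather*}
(\lambda I-A_o)x_o=B_ov_o,\quad(\lambda I-A_o)q_o=\beta B_ov_o,\\
K_o(x_o-q_o)=0.
\end{gather*}
Thus $q_o=\beta x_o$ and $K_ox_o=0$, which forces $x_o$, $v_o$, and $q_o$ to vanish.
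\end{proof}

\section{Observer--Controller Synthesis}\label{sec:syn}
\subsection{Exact Solvability Conditions}
Suppose that $(A,Z)$ is stabilizable and $(C,A)$ is detectable. By Lemma~\ref{lem:geo}, Theorem~\ref{thm:smp} applies. Fix the resulting $F,K$, and take $P,k_0,\varepsilon$ from Lemma~\ref{lem:std}(b) for $\Sigma(F,K)$. With $\sigma=K\bar x$, all $\tx$ and $v$ satisfy
\begin{equation}\label{eq:diss}
2\tx^\top P(\mathsf A\tx+\mathsf Bv)\le-2\varepsilon\|\tx\|^2+2\sigma^\top(v+k_0\sigma).
\end{equation}
Define the nominal feedback direction
\[
H_*=-\col(Y_1^\top K,\ldots,Y_N^\top K).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:graph}, the following are equivalent.

(i) $(A,Z)$ is stabilizable and $(C,A)$ is detectable.

(ii) There are $F$, $H_*$, $P\succ0$, and $k_0,\varepsilon>0$ such that
\[
\He\bigl(P\Ac(kH_*+\Delta,F)\bigr)\preceq-\varepsilon I
\]
for every matrix $\Delta$ and every $k\ge k_0+\|\Delta\|^2/\varepsilon$.

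(iii) Problem~\eqref{eq:bmi} is feasible for every finite set of offsets.

(iv) $\Ac(H,F)$ is Hurwitz for some $H$ and $F$.

(v) The network~\eqref{eq:plant}--\eqref{eq:obs} with $v_i=H_i\hat x_i$ is exponentially stable for some $H$, $F$, and $\rho$.
\end{theorem}
\begin{proof}
Assume (i), and use the data in~\eqref{eq:diss}. We have $\Ac(kH_*+\Delta,F)\tx=\mathsf A\tx+\mathsf Bv$ with
\[
v=-k\sigma+[Y_1\ \cdots\ Y_N]\Delta\bar x.
\]
Since $\|\bar x\|^2\le2\|\tx\|^2$, every $\gamma\ge0$ satisfies
\begin{equation}\label{eq:young}
2\gamma\|\sigma\|\|\bar x\|\le\varepsilon\|\tx\|^2+2\gamma^2\|\sigma\|^2/\varepsilon.
\end{equation}
Combining~\eqref{eq:diss} and~\eqref{eq:young} with $\gamma=\|\Delta\|$ gives (ii).

Taking $H_0=kH_*$ with $k$ large gives (iii), and (iii) implies (iv). The implication from (iv) to (v) is~\cite[Theorem~1]{source}: if $P$ is a Lyapunov matrix of $\Ac$, then $\tx^\top P\tx+\|\xi\|^2$ is a strict Lyapunov function of~\eqref{eq:net} on $\zeta=0$ for all large $\rho$, and $A_\zeta$ is Hurwitz. Finally, under (v) the observers together form an internally stabilizing output-feedback controller for $(A,Z,C)$, which requires (i).
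\end{proof}

\begin{remark}
Restricting the actuation subspaces may shrink $\Ss$, but by Theorem~\ref{thm:main} it never turns an infeasible problem into a feasible one. Also, $\Ss$ remains conditioned invariant when $A$ is replaced by $A+\tau I$, and $\Ac$ is then shifted by $\tau I$. For controllable $(A,Z)$ and observable $(C,A)$, the construction therefore gives $\Ac$ any prescribed decay rate.
\end{remark}

Algorithm~\ref{alg} collects the construction. In exact arithmetic, its random step succeeds with probability one by Lemma~\ref{lem:generic}. The offsets enter only in the last line. As in~\cite{source}, the design uses the whole model offline.

\begin{algorithm}[t]
\small
\caption{Synthesis by filter conversion}\label{alg}
\LinesNumbered
\KwIn{Data satisfying Theorem~\ref{thm:main}(i), and offsets $\Delta^{(j)}$.}
Factor out $\mathscr O$ as in Case~3 of Theorem~\ref{thm:smp}\;
\eIf{$m=0$ or $\Ss+A\Ss\subseteq\im\tB$}{
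Obtain $F,K$ by pole placement\;
}{
Form $\theta_t$, with $t>0$ so large that $p_{\theta_t}$ changes sign\;
Draw $\theta$ uniformly from a ball around $\theta_t$ on which the sign change and the SMP property of $\Sigma_\theta$ persist\;
Compute left null vectors of~\eqref{eq:pencil} at $d$ roots of $p_\theta$ closed under conjugation\;
Normalize to $XU=I$, solve $FC_U=\Gamma-A_U$, and use~\eqref{eq:K}\;
}
Restore the $\mathscr O$-block and normalize to $K\tB=I$\;
Compute $P,k_0,\varepsilon$ from Lemma~\ref{lem:std}(b)\;
Set $H_0=(k_0+\max_j\|\Delta^{(j)}\|^2/\varepsilon)H_*$\;
\KwOut{A solution $(H_0,F,P)$ of~\eqref{eq:bmi}.}
\end{algorithm}

\subsection{Nonlinear Private Policies}
Stability under more general local strategies is left open in~\cite{source}. Inequality~\eqref{eq:diss} covers those of the form
\begin{equation}\label{eq:policy}
\begin{gathered}
v_i=-k_i\sigma_i+\pi_i(t),\qquad\sigma_i=Y_i^\top K\hat x_i,\\
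\|\pi_i(t)\|\le\gamma_i\|\hat x_i(t)\|.
\end{gathered}
\end{equation}
The signal $\pi_i$ may come from any nonlinear, switched, or history-dependent rule that respects this bound. Below, exponential stability means one exponential bound on $(x,\hat x_1,\ldots,\hat x_N)$, valid for all absolutely continuous solutions on their intervals of existence.

\begin{theorem}\label{thm:policy}
Suppose that Assumption~\ref{ass:graph} and Theorem~\ref{thm:main}(i) hold, and fix the data in~\eqref{eq:diss}.

(a) For all constants $\gamma\ge0$ and $k\ge k_0+N\gamma^2/\varepsilon$, there is $\rho_0(k,\gamma)$ such that~\eqref{eq:policy} with $k_i=k$ and $\gamma_i=\gamma$ gives exponential stability for each $\rho>\rho_0(k,\gamma)$.

(b) If $\Ss=\X$, there is $\rho_0$, independent of all $k_i$ and $\gamma_i$, such that~\eqref{eq:policy} gives exponential stability for each $\rho>\rho_0$ whenever
\begin{equation}\label{eq:local}
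k_i\ge2k_0+2N\gamma_i^2/\varepsilon,\qquad i=1,\ldots,N.
\end{equation}
In this case $k_i$ and $\gamma_i$ may vary with time and need not be bounded.
\end{theorem}
\begin{proof}
(a) Let $c$ denote constants independent of $\rho$. Since $\hat x_i=\bar x-T_i\xi-M_i\zeta_i$,
\[
\|v+k\sigma\|\le\sqrt N\gamma\|\bar x\|+c(\|\xi\|+\|\zeta\|).
\]
For $V=\tx^\top P\tx+\|\xi\|^2$, equations~\eqref{eq:net}, \eqref{eq:diss}, and~\eqref{eq:young} give
\begin{align*}
\dot V\le{}&-\varepsilon\|\tx\|^2+c\|\tx\|\|\xi\|+c\|\xi\|^2-2\rho\xi^\top\Lambda\xi\\
&+c(1+\rho)(\|\tx\|+\|\xi\|)\|\zeta\|.
\end{align*}
For large $\rho$, the first line is at most $-\frac\varepsilon2(\|\tx\|^2+\|\xi\|^2)$. Adding a sufficiently large multiple of a quadratic Lyapunov function of $A_\zeta$ absorbs the second line.

(b) Now $\zeta$ is absent, $\bar x$ is the mean of the $\hat x_i$, and $KB=NI$. The matrix
\[
Q=\alpha K^\top K+I-B(B^\top B)^{-1}B^\top
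\]
is positive definite and satisfies $B^\top Q=K$. Put $\delta_i=\hat x_i-\bar x$ and $\delta=\col(\delta_i)=-T\xi$. Then $\sum_i\delta_i=0$ and
\[
\dot\delta_i=-\rho\sum_jl_{ij}\delta_j+BY_iv_i-\alpha Bv+\lin(\tx,\delta).
\]
Let $V=\tx^\top P\tx+\sum_i\delta_i^\top Q\delta_i$. The terms of $\dot V$ that contain the inputs sum to
\[
2v^\top K\bar x+2\sum_iv_i^\top Y_i^\top K\delta_i=2\sum_iv_i^\top\sigma_i.
\]
By~\eqref{eq:diss}, the remaining terms are at most
\begin{multline*}
-2\varepsilon\|\tx\|^2+2k_0\|\sigma\|^2+c\|\tx\|\|\delta\|+c\|\delta\|^2\\
-2\rho\,\delta^\top(\mathcal L\otimes Q)\delta,
\end{multline*}
where $c$ is now also independent of the feedback. Furthermore,
\[
\|\sigma\|^2=\sum_i\|Y_i^\top K\bar x\|^2\le2\sum_i\|\sigma_i\|^2+c\|\delta\|^2.
\]
By connectedness, there is $\rho_0$ such that, for $\rho>\rho_0$ and \emph{all} inputs,
\begin{equation}\label{eq:passive}
\dot V\le-\varepsilon(\|\tx\|^2+\|\delta\|^2)+2\sum_i\sigma_i^\top(v_i+2k_0\sigma_i).
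\end{equation}
Under~\eqref{eq:policy} and~\eqref{eq:local}, Young's inequality bounds the last term by
\[
\frac{\varepsilon}{4N}\sum_i\|\hat x_i\|^2\le\frac\varepsilon2(\|\tx\|^2+\|\delta\|^2),
\]
which proves the claim.
\end{proof}

\begin{remark}
Part (b) is available for every plant satisfying (i), by choosing $\W_i=\X$ in~\eqref{eq:obs}. It also applies to the smallest loss subspaces for generic $A$ whenever $\dim\mathscr D_i>\operatorname{rank}C_i$ for all $i$. Indeed, the subspaces of dimension $l<n$ containing $\mathscr D_i$ form a family of dimension $(l-\dim\mathscr D_i)(n-l)$. Conditioned invariance of each imposes at least $(l-\operatorname{rank}C_i)(n-l)$ linear conditions on $A$.
\end{remark}

\subsection{Necessity of Unstable Components}
The construction does not make $A+ZH$ or $A_F$ Hurwitz. The next result shows that this cannot be repaired. For $a>1$, let
\begin{equation}\label{eq:example}
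A=\diag(a-1,a+1),\quad b=\col(1,1),\quad c=[1\ \ 1].
\end{equation}
Agent~$1$ holds the only actuator, $Z_1=b$, and agent~$N$ holds the only sensor, $C_N=c$. The plant is controllable and observable, with a zero at $a$ between its two poles.

An agent without a sensor has $\W_i=\X$, since $A$ has no stable eigenvalue. For agent~$N$, any injection that leaves $\im b$ invariant induces the unstable eigenvalue $a$ on the quotient. Hence $\Ss=\X$. Take $U=I$, and write $ZH=bh$ and $A_F=A+fc$.

\begin{theorem}\label{thm:unstable}
For the network~\eqref{eq:example}, suppose that
\[
N\ge N_0(a)\coloneqq\frac12\left[\Bigl(\frac a{a-1}\Bigr)^2+\Bigl(\frac{a+1}a\Bigr)^4\right].
\]
Then $\Ac(H,F)$ can be made Hurwitz, and whenever it is Hurwitz, both $A+ZH$ and $A_F$ have an eigenvalue with positive real part. For $a\ge5$, this holds for every $N\ge2$.
\end{theorem}
\begin{proof}
Existence follows from Theorem~\ref{thm:main}. Let $\chi$, $\phi$, and $\psi$ be the characteristic polynomials of $\Ac$, $A+fc$, and $A+bh$, with $\chi$ Hurwitz. Let $\chi_t$ be the characteristic polynomial of
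\[
\begin{bmatrix}A&t\,bh\\-fc&A+fc+\alpha bh\end{bmatrix}.
\]
For $t=1$, this matrix is $\Ac$ in the coordinates $(x,\bar x)$. For $t=\alpha$, it is a classical observer-based loop. Thus
\[
\chi_1=\chi,\qquad\chi_\alpha(s)=\phi(s)\bigl(\alpha\psi(s)+\beta\det(sI-A)\bigr).
\]
The loop is scalar, so $\chi_t=r_0+tr_1$, where $r_0$ vanishes at the poles $a\pm1$ and $r_1$ vanishes at the zero $a$. It follows that
\begin{equation}\label{eq:interp}
\begin{aligned}
\chi(a\pm1)&=\phi(a\pm1)\psi(a\pm1),\\
\chi(a)&=\phi(a)\bigl(\alpha\psi(a)-\beta\bigr).
\end{aligned}
\end{equation}

A real monic polynomial $p$ without roots in the open right half-plane has nonnegative coefficients. Hence
\begin{equation}\label{eq:ratio}
1\le p(s')/p(s)\le(s'/s)^{\deg p},\qquad0<s<s'.
\end{equation}
Also, every monic quadratic satisfies
\begin{equation}\label{eq:mid}
p(a)=\tfrac12\bigl(p(a-1)+p(a+1)\bigr)-1.
\end{equation}

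Suppose that one of $\phi,\psi$, denoted by $p$, has no root in the open right half-plane. By~\eqref{eq:interp}, both are positive at $a\pm1$. By~\eqref{eq:mid}, both exceed $-1$ at $a$. The two factors of $\chi(a)$ in~\eqref{eq:interp} therefore exceed $-1$. Their product is at least $a^4>1$, so both are positive. Applying~\eqref{eq:mid} to the other quadratic, and then~\eqref{eq:ratio}, gives
\begin{align*}
N\chi(a)&<\phi(a)\psi(a)<\frac{p(a)}2\left[\frac{\chi(a-1)}{p(a-1)}+\frac{\chi(a+1)}{p(a+1)}\right]\\
&\le N_0(a)\chi(a),
\end{align*}
a contradiction. Finally, $N_0$ is decreasing and $N_0(5)<2$.
\end{proof}

\begin{remark}
In these networks, convergence of the estimates relies on the feedback being applied. The rescaled observer of~\cite{kim} has no input mismatch and admits Hurwitz state-feedback and observer matrices. Theorems~\ref{thm:main} and~\ref{thm:unstable} show that the unscaled observer~\eqref{eq:obs} stabilizes the same class of plants, but may have to give up both properties.
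\end{remark}

\section{Numerical Example}\label{sec:ex}
Take~\eqref{eq:example} with $a=3$ on the path $1$--$2$--$3$. Since $N_0(3)<2.71$, Theorem~\ref{thm:unstable} applies. Choose
\[
f=\tfrac12\col(-5,105),\qquad K=\tfrac14[15\ \ {-3}].
\]
The transfer function of $\Sigma(F,K)$ is
\begin{multline*}
\frac{3s-27/2}{(s-2)(s-4)}-\frac{2s-174}{s^2-56s+103}\\
=\frac{(s+1/2)(s+1)(s+3)}{(s-2)(s-4)(s^2-56s+103)},
\end{multline*}
so the system is SMP. For $h=-kK$, the characteristic polynomial of $\Ac$ is
\begin{multline*}
s^4+(k-62)s^3+(\tfrac92k+447)s^2\\
+(5k-1066)s+\tfrac32k+824.
\end{multline*}
The Routh--Hurwitz test shows that it is Hurwitz for every $k\ge250$. In contrast, $\kappa(A_F)=\{28\pm\sqrt{681}\}$ lies in the open right half-plane. The polynomial
\[
\det(sI-A-bh)=(s-2)(s-4)+3k(s-\tfrac92)
\]
has a root in $(4,\frac92)$ for every $k>0$. By Theorems~\ref{thm:main} and~\ref{thm:policy}(b), this $f$ and one fixed consensus gain accommodate every bounded offset family once $k$ is large enough.

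\section{Conclusions}\label{sec:con}
For connected undirected networks and unrestricted gains, the geometric scheme of~\cite{source} is solvable exactly when a centralized output-feedback controller exists for the prescribed actuation subspaces. Neither the common loss subspace nor the size of the offset polytope affects solvability. The same output injections admit nonlinear private policies of linear growth, given sufficient feedback and consensus gains. For some plants, every solution must use an unstable aggregate observer and a destabilizing state feedback. Two questions remain open: how large the gains must be, and whether a policy-independent consensus gain always exists when $\Ss\ne\X$.

\end{document}
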